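\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\intercal}
\newcommand{\sg}{\sigma_{\mathrm g}}

\title{A Short Proof That WGAN with a Wide Generator\\ Has No Spurious Stationary Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
No, Yoon, Kwon, and Ryu used universal approximation theory to rule out spurious stationary points in a Wasserstein GAN with a wide 2-layer generator and a 2-layer random feature discriminator. In this work, we prove their three theorems without approximation theory. When the width of the discriminator is at most the data dimension, it suffices to differentiate the loss in the generator's output bias. This takes a few lines and covers infinite and finite generators alike. At finite width, it also improves their guarantee from a ball, with high probability, to the whole parameter space, with probability $1$. For wider discriminators, we give a direct proof from the uniqueness of the Fourier transform.
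\end{abstract}

\section{Introduction}
A generative adversarial network (GAN) \citep{goodfellow} is trained by playing a generator against a discriminator. Even when the discriminator plays optimally, the generator faces a non-convex loss, and gradient methods may stall at a \emph{spurious} stationary point, one that does not minimize the loss globally.

\citet{no} ruled out such points for a Wasserstein GAN (WGAN) \citep{arjovsky} made of two sigmoidal 2-layer networks whose output layers are trained. Their proofs rely on the expressive power of a wide generator. At infinite width it approximates every integrable function, and at large finite width it approximates a Dirac mass.

In this work, we show that their main theorem and its finite-width counterpart need only that the generator can translate its output. We also shorten the proof of their remaining theorem, which concerns large discriminators.

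\subsection{Prior work}
The infinite-width analysis of \citet{no} extends the universal approximation theorem of \citet{hornik} to vector-valued features and then dualizes it. For large discriminators, it also invokes a linear independence theorem of \citet{sussmann}. Their finite-width analysis smooths a Dirac mass, represents it by a Fourier integral as in \citet{barron}, truncates the integral, samples it as in \citet{rahimi}, and compares the error with a smallest singular value. We know of no other proof of these theorems.

In supervised learning, it is classical that linearly independent inputs and an activation with positive derivative force the residuals to vanish at a stationary point, under rank conditions on the upper layers; see \citet{gori} and \citet[Theorem~3.4]{nguyen}. Our main proof uses the same mechanism, with the discriminator weights in the role of the inputs. This rank argument also appears, pointwise, in \citet[Lemma~3]{no}.

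Other global guarantees for generative models concern one-layer generators \citep{lei}, wide generators with a linear discriminator \citep{balaji}, and the maximum mean discrepancy over Gaussian models \citep{alon} or weighted particles \citep{logarajah}.

\subsection{Contribution}
The first variation of the loss is a vector field $h$ on the latent space. Most of the work in \citep{no} goes into showing that, at a stationary point, $h(z)$ is zero or small at some point $z$, so that the rank argument can be applied there. Our observation is that the rank argument applies just as well to the \emph{mean} of $h$, since an average of positive numbers is positive. Up to sign, that mean is the gradient in the output bias, so it vanishes exactly and nothing has to be approximated. This gives Theorems~\ref{thm:small} and~\ref{thm:finite}, which contain Theorems~4 and~8 of \citep{no}.

Theorem~\ref{thm:large} is their Theorem~6, for the sigmoid and $\tanh$ discriminators for which they prove it. Here the ideas are classical, and the saving is in the route. We apply the half-space argument of \citet[Lemma~1]{cybenko} directly to one coordinate of $h$, which avoids proving denseness and then dualizing it. We then need only a generic case of Sussmann's theorem, which follows from a standard comparison of decay rates. Both steps are written out in full. None of our proofs relies on a result from the papers above.

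\section{Problem setup}
We use the model and the assumptions of \citep{no}. The data $X\in\R^n$ has an arbitrary distribution $P_X$, and $Z\in\R^k$ is the latent vector. We write $e_1,\dots,e_n$ for the standard basis of $\R^n$.
\begin{quote}
\textbf{(AL)} The law of $Z$ has an everywhere positive, Lipschitz density $q_Z$.
\end{quote}

\subsection{Generator class}
\begin{quote}
\textbf{(AG)} The generator features are $\phi(z;\kappa)=\sg(\kappa_wz+\kappa_b)\in\R^n$, indexed by $\kappa=(\kappa_w,\kappa_b)\in\R^{n\times k}\times\R^n$. The activation $\sg$ acts coordinatewise, is bounded and continuous, and has limits $\sg(-\infty)<\sg(\infty)$.
\end{quote}

\begin{definition}[Generators]
At finite width, we fix features $\phi_i=\phi(\cdot\,;\kappa_i)$ for $1\le i\le N_g$, and the parameter is a vector $\theta\in\R^{N_g}$. At infinite width, all features are available, and the parameter is a finite signed measure $\theta$ on $\R^{n\times k}\times\R^n$. The generators are, respectively,
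\[
g_\theta(z)=\sum_{i=1}^{N_g}\theta_i\phi_i(z),
\qquad
g_\theta(z)=\int\phi(z;\kappa)\,d\theta(\kappa).
\]
\end{definition}

Every $g_\theta$ is bounded and, by dominated convergence, continuous. The features with $\kappa_w=0$ are constant in $z$, and they provide the output bias.

\begin{lemma}\label{lem:bias}
Under (AG), the values of the constant features span $\R^n$.
\end{lemma}
\begin{proof}
Pick $s$ with $\sg(s)\ne\sg(0)$. Then $\phi(z;(0,se_l))-\phi(z;(0,0))=(\sg(s)-\sg(0))\,e_l$ for each $l$.
\end{proof}

\subsection{Discriminator class}
\begin{quote}
\textbf{(AD)} The discriminator features are $\psi_j(x)=\sigma(a_j^\T x+b_j)$ for $1\le j\le N_d$, where the pairs $(a_j,b_j)\in\R^n\times\R$ are IID and have a density. The activation $\sigma$ is twice differentiable, $\sigma'>0$ everywhere, and $\sigma,\sigma',\sigma''$ are bounded.
\end{quote}
The discriminator with parameter $\eta\in\R^{N_d}$ is $f_\eta=\sum_j\eta_j\psi_j$. Let $\alpha_j$ be the first coordinate of $a_j$. The randomness of the features enters our theorems only through the next lemma.

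\begin{lemma}\label{lem:generic}
Under (AD), with probability $1$:
(a) if $N_d\le n$, then $a_1,\dots,a_{N_d}$ are linearly independent;
(b) the numbers $|\alpha_1|,\dots,|\alpha_{N_d}|$ are nonzero and distinct.
\end{lemma}
\begin{proof}
Given $a_1,\dots,a_{j-1}$, each claim asks $a_j$ to avoid finitely many proper affine subspaces. These have Lebesgue measure zero.
\end{proof}

\subsection{Adversarial training and stationary points}
The generator minimizes, and the discriminator maximizes,
\[
L(\theta,\eta)=\E[f_\eta(X)]-\E[f_\eta(g_\theta(Z))]-\tfrac12\|\eta\|_2^2 .
\]
Expectations are over $X$ and $Z$, with the features held fixed. Maximizing over $\eta$ leaves the loss
\[
J(\theta)=\tfrac12\|r(\theta)\|_2^2,
\qquad
r_j(\theta)=\E[\psi_j(X)]-\E[\psi_j(g_\theta(Z))].
\]
The stochastic gradient ascent-descent method of \citep{no} amounts to stochastic gradient descent on $J$.

Fix $\theta$, abbreviate $r=r(\theta)$, and define the bounded continuous vector field
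\[
h(z)=\sum_{j=1}^{N_d}r_j\,\sigma'(a_j^\T g_\theta(z)+b_j)\,a_j .
\]
For any parameter $\mu$ we have $g_{\theta+\lambda\mu}=g_\theta+\lambda g_\mu$. Since $\sigma'$ and $g_\mu$ are bounded, we may differentiate under the expectation to get
\begin{equation}\label{eq:derivative}
\frac{d}{d\lambda}J(\theta+\lambda\mu)\Big|_{\lambda=0}=-\E[h(Z)^\T g_\mu(Z)].
\end{equation}
We call $\theta$ \emph{stationary} if this derivative is zero for every $\mu$. Taking $\mu$ to be a coordinate vector or a point mass, we see that a stationary point satisfies
\begin{equation}\label{eq:stationary}
\E[h(Z)^\T\phi(Z)]=0\qquad\text{for every available feature }\phi.
\end{equation}

\section{Infinite-width generator}
Throughout this section, $\theta$ ranges over finite signed measures.

\subsection{Small discriminator $(N_d\le n)$}
We begin with the main theorem of \citep{no}, their Theorem~4. It turns out not to require (AL).

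\begin{theorem}\label{thm:small}
Let $N_d\le n$, and assume (AG) and (AD). With probability $1$, every stationary point $\theta$ has $J(\theta)=0$.
\end{theorem}
\begin{proof}
By \eqref{eq:stationary}, the vector $\E[h(Z)]$ is orthogonal to every constant feature. These span $\R^n$ by Lemma~\ref{lem:bias}, so
\begin{equation}\label{eq:mean}
0=\E[h(Z)]=\sum_{j=1}^{N_d}r_j\,
\underbrace{\E\big[\sigma'(a_j^\T g_\theta(Z)+b_j)\big]}_{>0}\,a_j .
\end{equation}
The $a_j$ are linearly independent by Lemma~\ref{lem:generic}(a). Hence every $r_j$ is zero.
\end{proof}

\subsection{Large discriminator $(n<N_d<\infty)$}
Identity \eqref{eq:mean} holds for every $N_d$, but the $a_j$ are now dependent, so we also test against nonconstant features.

\begin{theorem}\label{thm:large}
Assume (AL), (AG), and (AD), with $\sigma$ the sigmoid or $\tanh$. With probability $1$, every stationary point $\theta$ for which $g_\theta(\R^k)$ contains an open ball has $J(\theta)=0$.
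\end{theorem}
\begin{proof}
We first show that the first coordinate $h_1$ of $h$ vanishes. Fix $w\in\R^k\setminus\{0\}$ and $c\in\R$. Apply \eqref{eq:stationary} to the feature whose first coordinate is $\sg(t(w^\T z-c))$ and whose other coordinates equal $\sg(0)$. Constants contribute nothing, because $\E[h(Z)]=0$. Therefore
\[
\E\big[h_1(Z)\,\big(\sg(t(w^\T Z-c))-\sg(-\infty)\big)\big]=0 .
\]
Let $t\to\infty$. Since $w^\T Z\ne c$ almost surely and $\sg(\infty)\ne\sg(-\infty)$, dominated convergence gives $\E[h_1(Z)\one_{\{w^\T Z>c\}}]=0$. The finite signed measure $B\mapsto\E[h_1(Z)\one_{\{w^\T Z\in B\}}]$ on $\R$ thus vanishes on every half-line $(c,\infty)$, so it is zero. In particular, $\E[h_1(Z)e^{iw^\T Z}]=0$, and this also holds for $w=0$. By uniqueness of the Fourier transform on $L^1(\R^k)$, we have $h_1q_Z=0$ almost everywhere. As $q_Z>0$ and $h_1$ is continuous, $h_1\equiv0$.

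Now let $x_0$ be the center of a ball in $g_\theta(\R^k)$, and set $\beta_j=a_j^\T x_0+b_j$. For small $|t|$, the point $x_0+te_1$ is a value of $g_\theta$, so $h_1\equiv0$ gives
\begin{equation}\label{eq:line}
\sum_{j=1}^{N_d}r_j\alpha_j\,\sigma'(\alpha_jt+\beta_j)=0 .
\end{equation}
The left side is real analytic in $t$, so \eqref{eq:line} holds for all $t\in\R$. As $|s|\to\infty$, we have $\sigma'(s)\sim\gamma^2e^{-\gamma|s|}$, where $\gamma=1$ for the sigmoid and $\gamma=2$ for $\tanh$. Hence, as $t\to\infty$, each term with $r_j\ne0$ is asymptotic to a nonzero multiple of $e^{-\gamma|\alpha_j|t}$, and these rates are distinct, by Lemma~\ref{lem:generic}(b). If there were any such terms, dividing \eqref{eq:line} by the one that decays most slowly and letting $t\to\infty$ would give $1=0$. So $r=0$.
\end{proof}

The hypothesis on $\sigma$ is the one under which \citet{no} prove their Theorem~6. It is stated in their Lemma~5, on which that proof rests, but is not repeated in the theorem. Appendix~\ref{app:example} shows that the conclusion is false under (AD) alone.

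The first paragraph of our proof works for every coordinate of $h$ and every $\sigma$ allowed by (AD). It shows that $\nabla f_r=0$ on the range of $g_\theta$. So the conclusion also follows under their Jacobian kernel ball condition, which says that $\nabla f_\eta$ vanishes on an open ball only when $\eta=0$.

\section{Finite-width generator}
Theorem~8 of \citep{no} takes $N_d\le n$ and chooses the generator features as in their Lemma~7: $\phi_1,\dots,\phi_n$ are constants spanning $\R^n$, and the others are random. It asserts that, given $C,\zeta>0$, there is a width $N_g$ at which, with probability at least $1-\zeta$, no stationary point with $\|\theta\|_1\le C$ is spurious. The following stronger statement needs only the constant features.

\begin{theorem}\label{thm:finite}
Let $N_d\le n$, assume (AG) and (AD), and let $\phi_1,\dots,\phi_n$ be constant features spanning $\R^n$. With probability $1$, for every $N_g\ge n$ and every choice of $\phi_{n+1},\dots,\phi_{N_g}$, every stationary point $\theta\in\R^{N_g}$ has $J(\theta)=0$.
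\end{theorem}
\begin{proof}
Applying \eqref{eq:stationary} to $\phi_1,\dots,\phi_n$ gives \eqref{eq:mean}. By Lemma~\ref{lem:generic}(a), $r=0$.
\end{proof}

There is a simple reason why width plays no role here. Each $\E[\psi_j(X)]$ lies in the open interval $\sigma(\R)$. When the $a_j$ are independent, the linear equations $a_j^\T x+b_j=\sigma^{-1}(\E[\psi_j(X)])$ therefore have a solution $x$, and the constant generator $g_\theta\equiv x$ already attains $J=0$. In particular, zero loss against a small discriminator does not mean that $P_X$ has been learned.

\section{Conclusion}
We gave short proofs of the three landscape theorems of \citet{no}. For a small discriminator, the output bias alone removes all spurious stationary points, at every width and on the whole parameter space. The richness of the generator is used only against a large discriminator. A finite-width guarantee in that regime, which neither their work nor ours provides, is a natural next question.

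\appendix
\section{Theorem~\ref{thm:large} fails under (AD) alone}\label{app:example}
This example is not used in the proofs above. Let $n=k=1$, $N_d=2$, and $\sg=\tanh$. Let $Z,a_1,a_2,b_1,b_2$ be independent standard Gaussians, and let $X=\pm2$ with equal probability. Take the odd function $\sigma$ with
\[
\sigma(s)=s\quad(0\le s\le3),\qquad \sigma(s)=3+\tanh(s-3)\quad(s\ge3).
\]
Then (AL), (AG), and (AD) hold. Write $a=(a_1,a_2)$ and $b=(b_1,b_2)$. For $a\ne0$, set
\[
d_j=\E[\psi_j(X)]-b_j,\qquad c=\frac{a^\T d}{\|a\|_2^2},\qquad g_\theta(z)=c+\tfrac12\tanh z .
\]
This generator is a combination of two features, and its range is an open interval. The conditions
\[
a\ne0,\qquad d\ne ca,\qquad |a_jc+b_j|+\tfrac12|a_j|<3\quad(j=1,2)
\]
define an open set of pairs $(a,b)$. The set contains $a=(1,1)$, $b=(0,2)$, where $c=(\tanh1-1)/4\in(-\frac14,0)$ and $d=(0,2c)$. It therefore has positive probability.

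On this set, $a_jg_\theta(z)+b_j$ always lies in $(-3,3)$, where $\sigma$ is the identity. Since $\E[\tanh Z]=0$, we get $r=d-ca\ne0$ and $h\equiv a^\T r=0$. By \eqref{eq:derivative}, $\theta$ is stationary, and yet $J(\theta)>0$. It is spurious: $2\tanh(tZ)$ converges in distribution to $X$ as $t\to\infty$, so $\inf J=0$.

\end{document}
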